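# Sharp Bounds for Self-Inversive Polynomials with Exchangeable Coefficients or Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogomolny, Bohigas and Lebœuf found that a self-inversive polynomial with independent centred Gaussian coefficients of equal variance has asymptotically a fraction $1/\sqrt3$ of its roots on the unit circle. Unequal variances raised the fraction to one, but gave crystal-like correlations. We study how much other distributions can gain. For exchangeable coefficients that are not small perturbations of a common value, the mean fraction is asymptotically at most $2/3$. No moments are assumed, and the constant is attained. For coefficients with independent uniform phases and arbitrary moduli, the mean square fluctuation of the root-counting function (with roots off the circle smeared by the Poisson kernel) is at most $1/6$. This is twice the value for a crystal, and is also attained. Under the same assumption on the phases we find all local limits in which the fraction tends to one: the roots always interlace with a lattice. We also prove that GUE statistics never arise in this class, whatever the fraction.

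## 1. Introduction

Semiclassical quantization of a chaotic system replaces the characteristic polynomial of a unitary matrix by an approximation built from periodic orbits. The approximation does not respect unitarity, and levels are lost when roots leave the unit circle $\mathcal C$. Bogomolny, Bohigas and Lebœuf [1] modelled the coefficients by independent Gaussian variables and kept one consequence of unitarity, the self-inversive symmetry. With equal variances this leaves a fraction $1/\sqrt3$ of the roots on $\mathcal C$, in agreement with Dunnage [2]. These roots repel linearly, whereas the Gaussian Unitary Ensemble (GUE) would suggest quadratic repulsion. With variances $1/k$ the fraction tends to one, but the correlations resemble those of a crystal.

Our purpose is to find out which of these shortcomings can be removed by a better choice of distribution. We consider two large classes containing the equal-variance model. In the first, the coefficients are *exchangeable*: their joint law is invariant under permutations. In the second, their phases are independent and uniform, and their moduli are arbitrary. Both classes allow dependent coefficients without moments.

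In Section 2 we show that, for random phases, the mean density of real zeros is a convex function of the frequencies and is even in each of them separately. This replaces the explicit Gaussian formula of [1].

Section 3 concerns the fraction of roots on $\mathcal C$. For independent identically distributed (i.i.d.) coefficients, the value $1/\sqrt3$ holds under zero mean and finite variance [3]. Local limits for stable tails were obtained in [4]. Angst, Mansanarez, Pham and Poly [5] recently computed the mean fraction for symmetric laws in a stable domain of attraction; it increases with the index up to $1/\sqrt3$. For arbitrary real i.i.d. coefficients, Conrey, Farmer and Imamoglu [6] proved the sharp lower bound $1/2$. We know of no earlier nontrivial upper bound that is free of assumptions on the tails. We prove the asymptotic bound $2/3$ for exchangeable coefficients that are not nearly all equal, and show that it is sharp in that class. It applies in particular to every fixed nondegenerate i.i.d. law.

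In Section 4 we consider correlations, assuming random phases but not exchangeability. Crystallization has been seen in particular Gaussian families [1,7]. We show that it always occurs in this class when the fraction tends to one, and we identify all possible local limits. We also give a sharp bound on the fluctuations of the counting function in every degree, and exclude GUE statistics at every density. Random matrix statistics do appear when the coefficients are suitably conditioned to have all roots on $\mathcal C$ [8], but such conditioning destroys the independence of the phases.

The inequalities valid at finite degree are proved in the text. The limiting arguments are in the appendices.

## 2. Some General Properties of Random-Phase Polynomials

Consider
$$
P(z)=\sum_{k=0}^N a_kz^k,\qquad a_{N-k}=\bar a_k . \tag{2.1}
$$
The free coefficients are $a_0,\dots,a_{n-1}$, where $n=\lceil N/2\rceil$. In [1], $N$ is taken odd. We also allow even $N$, with $a_{N/2}=0$. Writing $\bar a_k=A_ke^{i\phi_k}$ with $A_k\ge0$, we have
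$$
f(\theta)=\tfrac12e^{-iN\theta/2}P(e^{i\theta})=\sum_{k=0}^{n-1}A_k\cos(\omega_k\theta+\phi_k),\qquad \omega_k=\frac N2-k . \tag{2.2}
$$
Let $\nu$ be the number of roots on $\mathcal C$, counted with multiplicity and divided by $N$. Brackets denote expectation.

By a *random-phase ensemble* we mean that the $\phi_k$ are independent, uniform, and independent of the moduli. The moduli may have any joint law, provided they do not all vanish. The centred complex Gaussian ensembles of [1], with any variances, are examples.

Fix the moduli, and put $F(\phi)=\sum A_k\cos\phi_k$ on the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. For $t\in\mathbb R^n$ let
$$
Y(x)=F(\phi+xt)=\sum_kA_k\cos(t_kx+\phi_k), \tag{2.3}
$$
and let $\Phi(t)$ be the mean number of zeros of this stationary process in $[0,\pi)$. In the variable $x=N\theta/2$ the circle has length $N\pi$, so
$$
\langle\nu\rangle=\Phi(t)\qquad\text{for } t_k=1-2k/N . \tag{2.4}
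$$

The zero density of such sums was studied by Kac [9]. We regard the zeros as crossings of a hypersurface by a linear flow, as Barra and Gaspard did for quantum graphs [10].

The set $\{F=0,\nabla F=0\}$ is empty if only one $A_k$ is nonzero, and otherwise has codimension at least two. Almost every line of direction $t$ therefore misses it. Let $\Sigma$ be the rest of $\{F=0\}$, with unit normal $b=\nabla F/|\nabla F|$. The map $(y,x)\mapsto y-xt$ from $\Sigma\times\mathbb R$ to $\mathbb T^n$ has Jacobian $|t\cdot b(y)|$. By Sard's theorem the real zeros of $Y$ are almost surely simple. By the area formula,
$$
\Phi(t)=\int_\Sigma\Big|\sum_kt_kb_k\Big|\,d\mu ,
$$
where $\mu$ is surface area multiplied by $\pi(2\pi)^{-n}$.

The reflection $y_k\mapsto-y_k$ preserves $\Sigma$ and $\mu$, and changes the sign of $b_k$ alone. Averaging over all these reflections gives
$$
\Phi(t)=\int_\Sigma\Big\langle\Big|\sum_k\epsilon_kt_kb_k\Big|\Big\rangle\,d\mu , \tag{2.5}
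$$
where the $\epsilon_k=\pm1$ are independent fair signs. We shall use three properties of $\Phi$.

**(i)** $\Phi$ is convex, homogeneous of degree one, and even in each $t_k$. It is therefore nondecreasing in each $|t_k|$.

**(ii)** Let $1_H$ be the indicator vector of a set $H$ of indices. Put $Z=\sum_{k\in H}A_ke^{i\phi_k}$ and $G=\sum_{k\notin H}A_k\cos\phi_k$. Then
$$
\Phi(1_H)=\operatorname{Prob}(|G|\le|Z|). \tag{2.6}
$$
Indeed, $Y(x)=\operatorname{Re}(Ze^{ix})+G$ has two zeros per period if $|G|<|Z|$, and none if $|G|>|Z|$. Equality gives a multiple zero and has probability zero.

**(iii)** Taking all the indices in (2.6), we get $\Phi(\mathbf 1)=1$, where $\mathbf 1=(1,\dots,1)$.

One example will be extremal for both of our inequalities. Let two moduli equal one and the others vanish. If their frequencies are $\omega>\omega'$, then
$$
f(\theta)=2\cos\frac{(\omega+\omega')\theta+\phi+\phi'}2\;\cos\frac{(\omega-\omega')\theta+\phi-\phi'}2 . \tag{2.7}
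$$
The roots on $\mathcal C$ form two regular polygons, with $\omega+\omega'$ and $\omega-\omega'$ vertices and independent uniform orientations. The other roots are at $0$ and $\infty$, and $\nu=2\omega/N$. We call this the *double crystal*.

## 3. Exchangeable Coefficients

### 3.1 The largest fraction of roots on $\mathcal C$

We begin with ensembles belonging to both classes, for which the bound holds at finite $N$.

**Theorem 1.** *Every random-phase ensemble with exchangeable moduli satisfies*
$$
\langle\nu\rangle\le\frac23\Big(1+\frac1n\Big). \tag{3.1}
$$
*The double crystal with a uniformly chosen pair of frequencies gives equality for every even $N\ge4$. For odd $N\ge3$ it gives $\frac23+\frac1N$.*

Thus a trigonometric polynomial of this kind with frequencies $1,\dots,n$ has on average at most $\frac43(n+1)$ zeros per period, and this is optimal for every $n\ge2$.

The proof compares two sums with the same real weights. If the $V_k$ are independent and uniform on $[-1,1]$, then
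$$
\Big\langle\Big|\sum b_kV_k\Big|\Big\rangle\le\frac23\Big\langle\Big|\sum b_k\epsilon_k\Big|\Big\rangle . \tag{3.2}
$$
We deduce this from two published results:

- Szarek [11]: $\langle|\sum b_k\epsilon_k|\rangle\ge(\frac12\sum b_k^2)^{1/2}$.
- Latała and Oleszkiewicz [12]: $\langle|\sum b_kV_k|\rangle$ does not decrease when the vector $(b_k^2)$ is replaced by one that majorizes it.

Normalize so that $\sum b_k^2=1$ and $b_0=\max|b_k|$. If $b_0^2\le\frac12$, then $(b_k^2)$ is majorized by $(\frac12,\frac12,0,\dots)$. The left side of (3.2) is then at most $\langle|V_0+V_1|\rangle/\sqrt2=\frac23\cdot\frac1{\sqrt2}$, and Szarek's inequality finishes this case.

If $b_0^2>\frac12$, we use
$$
\langle|b_0V_0+y|\rangle\le\frac{b_0}2+\frac{y^2}{2b_0}.
$$
This is an equality for $|y|\le b_0$, and otherwise the left side is $|y|$. Take $y=\sum_{k\ge1}b_kV_k$, whose variance is at most $b_0^2/3$. The left side of (3.2) is then at most $2b_0/3$, while $\langle|\sum b_k\epsilon_k|\rangle\ge b_0$ by Jensen's inequality. This proves (3.2).

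Now let $U=(U_k)$ have independent entries uniform on $[0,1]$, so that $\epsilon_kU_k$ is distributed as $V_k$. Integrating (3.2) over $\Sigma$, and using (2.5) and (iii), we obtain for any fixed moduli
$$
\langle\Phi(U)\rangle\le\tfrac23\,\Phi(\mathbf 1)=\tfrac23 . \tag{3.3}
$$

It remains to pass to the true frequencies. Conditionally on the unordered list of moduli, the frequencies are assigned to that list by a uniform permutation. Such a permutation is given by the ranks $R_k\in\{1,\dots,n\}$ of the $U_k$, and $\langle U_k\mid R\rangle=R_k/(n+1)$. The $j$-th smallest frequency in (2.4) is $j/n$ for even $N$, and $(2j-1)/(2n-1)\le j/n$ for odd $N$. By (i) and Jensen's inequality,
$$
\langle\nu\rangle\le\langle\Phi(R/n)\rangle=\frac{n+1}n\big\langle\Phi(\langle U\mid R\rangle)\big\rangle\le\frac{n+1}n\langle\Phi(U)\rangle ,
$$
which gives (3.1).

The larger of two distinct numbers chosen uniformly from $\{1,\dots,n\}$ has mean $2(n+1)/3$. Together with (2.7), this gives the stated values for the double crystal. ∎

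Convexity also gives $\langle\nu\rangle\ge n^{-1}\sum t_k>\frac12$, the counterpart here of the bound of [6]. The asymptotic extremes $1/2$ and $2/3$ are reached with one and two nonzero moduli respectively, and the Gaussian value lies between them.

### 3.2 Coefficients without random phases

For large $N$ the assumption on the phases can be dropped, so that real or integer coefficients are allowed. One case must be excluded: if $N$ is odd and every $a_k=1$, then $P=(z^{N+1}-1)/(z-1)$ has all its roots on $\mathcal C$. Put
$$
m=\frac1n\sum_{k<n}a_k,\qquad s^2=\sum_{k<n}|a_k-m|^2 .
$$
The ratio $s/|m|$ measures the distance from this crystal, much as the parameter $\sigma\sqrt N$ does in [1].

**Theorem 2.** *For each $N$, let $a_0,\dots,a_{n-1}$ be exchangeable complex random variables. Suppose that $\operatorname{Prob}(s>K|m|)\to1$ as $N\to\infty$, for every $K$. Then*
$$
\limsup_{N\to\infty}\,\langle\nu\rangle\le\frac23 . \tag{3.4}
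$$
*The constant is attained by putting the list $(1,-1,0,\dots,0)$ in random order. The hypothesis holds for i.i.d. coefficients with any fixed law other than a point mass.*

The proof is in Appendix B. The hypothesis makes the event $P\equiv0$ negligible, and we may set $\nu=0$ there. Since $s^2$ is a sum rather than an average, the hypothesis only requires the relative spread of the coefficients to be much larger than $N^{-1/2}$.

Exchangeability cannot be weakened to stationarity. Stationary Gaussian coefficients can produce any limiting fraction in $[1/\sqrt3,1/\sqrt2)$ [13].

## 4. The Rigidity of the Roots

Throughout this section the ensemble has random phases. Its moduli need not be exchangeable.

### 4.1 The fluctuations of the counting function

Let $z_1,\dots,z_N$ be the roots on the Riemann sphere. Put $\zeta_j=z_j$ if $|z_j|\le1$ and $\zeta_j=1/\bar z_j$ otherwise, and let
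$$
M_L=\sum_j\zeta_j^L .
$$
For the characteristic polynomial of a unitary matrix $T$, these are the traces $\operatorname{Tr}T^L$.

Count each root on $\mathcal C$ as a unit point mass. Spread each other root over $\mathcal C$ by the Poisson kernel of $\zeta_j$, as one does for a resonance. Let $S(\theta)$ be the resulting counting function minus $N\theta/2\pi$, shifted to have zero mean. Its Fourier coefficients of order $\pm L$ have modulus $|M_L|/2\pi L$, so
$$
\Delta:=\frac1{2\pi}\int_0^{2\pi}S^2\,d\theta=\frac1{2\pi^2}\sum_{L\ge1}\frac{|M_L|^2}{L^2}. \tag{4.1}
$$
A regular polygon has $\Delta=1/12$.

**Theorem 3.** *For every $N$ and every random-phase ensemble,*
$$
\langle\Delta\rangle\le\frac16,\qquad\text{that is,}\qquad\sum_{L\ge1}\frac{\langle|M_L|^2\rangle}{L^2}\le\frac{\pi^2}3 . \tag{4.2}
$$
*Every double crystal gives equality.*

To prove this, fix the moduli and expand
$$
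\ln|f(\theta)|=\text{const}-\operatorname{Re}\sum_{L\ge1}\frac{M_L}L\,e^{-iL\theta}.
$$
Parseval's identity gives
$$
\pi^2\Delta=\min_c\frac1{2\pi}\int_0^{2\pi}(\ln|f|-c)^2\,d\theta .
$$
The function $u=\ln|F|$ is square integrable on $\mathbb T^n$, by (A.2) below. For each $\theta$, $\ln|f(\theta)|$ has the same law as $u$. Choosing $c=\langle u\rangle$, we get
$$
\pi^2\langle\Delta\rangle\le\operatorname{Var}u=\sum_{q\in\mathbb Z^n\setminus\{0\}}|\hat u(q)|^2=B_0+B_1 .
$$
Here $B_0$ collects the terms with $\sum q_k=0$, and $B_1$ the others.

We can compute $B_1$ exactly. Averaging over a common rotation of all the phases is the orthogonal projection onto the harmonics with $\sum q_k=0$. Write $\sum A_ke^{i\phi_k}=|Z|e^{i\psi}$, where $\psi$ is uniform and independent of $|Z|$. Then $F=|Z|\cos\psi$, and the projection of $u$ is $\ln(|Z|/2)$. Hence
$$
B_1=\frac1{2\pi}\int_0^{2\pi}\ln^2|2\cos\psi|\,d\psi=\frac{\pi^2}{12}.
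$$

Now take $q\ne0$ with $\sum q_k=0$, and reverse the sign of its first nonzero entry. This map is injective, and its values have nonzero sum. It leaves $\hat u(q)$ unchanged, because $u$ is even in each phase. Therefore $B_0\le B_1$, which proves (4.2).

For the double crystal, each polygon contributes $1/12$ to (4.1). The cross terms have zero mean because the orientations are independent and uniform. ∎

For comparison, a Haar unitary matrix has $\langle|M_L|^2\rangle=\min(L,N)$ [14]. Its $\langle\Delta\rangle$ grows like $(\ln N)/2\pi^2$, and exceeds $1/6$ for all $N\ge6$.

Some finite bound in (4.2) also follows from known moment inequalities for random-phase sums (see [15] and its references). What the argument above adds is the exact constant.

### 4.2 Correlations on the scale of the mean spacing

We now consider only the roots on $\mathcal C$, in the variable $x=N\theta/2$. In this variable a crystal of $N$ roots has spacing $\pi$. A *local limit* of a sequence of ensembles is a limit in law of this point process along a subsequence $N\to\infty$.

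**Theorem 4.** *Suppose a sequence of random-phase ensembles has $\langle\nu\rangle\to1$. Then every local limit is the real zero set of a function*
$$
\cos(x+\phi_0)+\sum_{k\ge1}\alpha_k\cos(\tau_kx+\phi_k),\qquad \alpha_k\ge0,\quad\sum_k\alpha_k\le1,\quad 0\le\tau_k\le1 . \tag{4.3}
$$
*The parameters $\alpha_k,\tau_k$ may be random, and given them the phases are independent and uniform. Almost surely there is exactly one zero in each cell $j\pi<x+\phi_0<(j+1)\pi$, and there are no others.*

*Conversely, every such zero set is a local limit of random-phase ensembles with $\nu=1$.*

In the limit, every root is thus within half a spacing of its own site in a crystal. No gap exceeds two spacings, and the number variance is bounded. None of the classical random matrix ensembles has these properties.

The condition $|a_0|\ge\sum_{0<k<n}|a_k|$ is known to put all the roots on $\mathcal C$ [16]. Theorem 4 says that, for random phases, this criterion already produces every local limit of full density. The finite sums (4.3) are among the real-rooted exponential polynomials studied in connection with Lee–Yang polynomials and Fourier quasicrystals [17,18].

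One might still hope to obtain GUE statistics by giving up a positive fraction of the roots. This too is impossible.

**Theorem 5.** *Every local limit of random-phase ensembles is a mixture of stationary point processes, each having at least one of the following properties.*

*(a) For some $c>0$ and all small $\delta$, the interval $[-\delta,\delta]$ contains two or more points with probability at least $c\delta^3$.*

*(b) Along some sequence $y\to\infty$, the intervals $[0,\pi)$ and $[y,y+\pi)$ contain equally many points with probability tending to one.*

*No local limit is the GUE (sine-kernel) process, at any positive density.*

Property (a) says that the repulsion is at most linear, and (b) is a form of long-range order. The linear repulsion found in [1] is therefore not peculiar to Gaussian coefficients. With random phases, any stronger repulsion requires long-range order. Both theorems are proved in Appendix C.

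### 4.3 An example with quadratic repulsion

Alternative (b) does allow quadratic repulsion, even with independent coefficients. Let $N\ge3$ be odd. Take $a_0$ uniform on $\mathcal C$, take $a_{n-1}$ independent of it and uniform in the unit disc, and let the other free coefficients vanish.

All the roots lie on $\mathcal C$. The local limit is the zero set of $\cos(x+\phi_0)+v$, where $v$ has density $\frac2\pi\sqrt{1-v^2}$. In units of the mean spacing, the gaps alternate between $\ell=\frac2\pi\arccos v$ and $2-\ell$. The spacing density is therefore
$$
\sin^2(\pi\ell/2),\qquad 0\le\ell\le2 .
$$
It vanishes quadratically at the origin, although every realization of the limit is periodic.

## 5. Concluding remarks

Under the hypothesis of Theorem 2, exchangeable coefficients can raise the fraction $1/\sqrt3$ of [1] to $2/3$ and no further. With random phases and unrestricted moduli the fraction can reach one, but only with the local structure (4.3). A model with GUE statistics must therefore abandon independent uniform phases. Correlating the moduli is not enough.

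The two sharp inequalities have consequences outside this setting. The bound $B_0\le B_1$ says that
$$
\operatorname{Var}\,\ln\Big|\sum A_ke^{i\phi_k}\Big|\le\frac{\pi^2}{12}
$$
for all fixed amplitudes that do not all vanish.

Inequality (3.3) applies to a superposition of plane waves in three dimensions, with wavenumber $\kappa$, fixed amplitudes, and independent uniform phases and directions. The projection of a uniform direction on a line is uniform on $[-1,1]$. The mean number of nodal crossings per unit length thus lies between $\kappa/2\pi$ and $2\kappa/3\pi$, and both values occur.

Two questions are not settled here. The extremal coefficients in Section 3 are not independent, and we only place the best constant for a fixed nondegenerate i.i.d. law in $[1/\sqrt3,2/3]$. Also, Theorem 5 does not exclude the statistics of the Gaussian Orthogonal Ensemble when the limiting fraction is below one.

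## Appendix A

We collect here estimates that are uniform in the moduli. A *wave* is a finite sum (2.3) with fixed $A_k\ge0$, fixed $t_k\in[0,1]$, independent uniform phases, and $\sum A_k^2\le1$. It is *normalized* if $\sum A_k^2=1$. The letters $c,C$ denote positive absolute constants.

For an entire function $g$, put $\|g\|=\sum_{j\ge0}2^{-j}|g^{(j)}(0)|$. Taylor's formula, and the bound $\langle|Y^{(j)}(0)|\rangle\le1$ for a wave, give
$$
|g^{(r)}(z)|\le2^r\|g\|e^{2|z|},\qquad\langle\|Y\|\rangle\le2 . \tag{A.1}
$$

**1.** Every normalized wave satisfies
$$
\operatorname{Prob}(|Y(0)|\le\eta)\le C\eta^{2/3}. \tag{A.2}
$$
We may assume $\eta\le1$. Suppose first that some $A_k^2>\frac12$. Conditioning on the other phases shows that $Z=\sum A_ke^{i\phi_k}$ obeys $\operatorname{Prob}(|Z|\le r)\le Cr$. Since $Y(0)=|Z|\cos\psi$ with $\psi$ uniform and independent of $|Z|$, the probability in (A.2) is at most
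$$
\langle\min(1,\eta/|Z|)\rangle\le C\eta\ln(2/\eta).
$$

Otherwise $\sum_{j<k}A_j^2A_k^2\ge\frac14$. The Bessel function satisfies $|J_0(\xi)|\le(1+c\xi^2)^{-1/4}$. Hence the characteristic function of $Y(0)$ has modulus
$$
\prod_k|J_0(A_k\xi)|\le(1+c\xi^2+c^2\xi^4/4)^{-1/4}=(1+c\xi^2/2)^{-1/2}.
$$
Esseen's concentration inequality bounds the probability in (A.2) by $C\eta$ times the integral of this modulus over $[0,1/\eta]$. This is again at most $C\eta\ln(2/\eta)$, and (A.2) follows.

**2.** For every compact interval $I$, uniformly over normalized waves,
$$
\operatorname{Prob}\Big(\min_I(|Y|+|Y'|)<\eta\Big)\to0\qquad(\eta\to0). \tag{A.3}
$$
Outside an event of probability at most $2/K$ we have $\|Y\|\le K$. Then $|Y''|\le K'$ within distance one of $I$, where $K'$ depends only on $K$ and $I$. The event in (A.3) now forces $|Y|\le(2+K')\eta$ on an interval of length $\sqrt\eta$ in that neighbourhood.

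By (A.2) and stationarity, the part of the neighbourhood where this inequality holds has mean length $O(\eta^{2/3})$. Markov's inequality bounds the probability in (A.3) by $2/K+O_{K,I}(\eta^{1/6})$. Let $\eta\to0$ and then $K\to\infty$.

**3.** By (A.1) and Montel's theorem, the laws of waves are tight for locally uniform convergence of entire functions. Let $\mathcal K$ be the closure of the set of laws of normalized waves. It is compact, and its elements are stationary.

Estimates (A.2) and (A.3) pass to $\mathcal K$ by the portmanteau theorem. A function with law in $\mathcal K$ therefore has almost surely no multiple real zero. At such a function the real zero set is continuous under perturbations that are real on the real axis (compare [4]). Thus the law of the zero set is a continuous function on $\mathcal K$. Its mean density is at most $1/\pi$, by $\Phi(t)\le\Phi(\mathbf 1)=1$ and Fatou's lemma.

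**4.** Every limit in law of waves has the form
$$
\sum_{k\ge1}\alpha_k\cos(\tau_kx+\phi_k)+\Gamma(x). \tag{A.4}
$$
Here $\alpha_k\ge0$ and $\tau_k\in[0,1]$ are fixed, and $\sum\alpha_k^2\le1$. The process $\Gamma$ is centred, stationary, Gaussian and independent of the phases. Its covariance is $\frac12\int\cos(tx)\,d\gamma(t)$ for a finite measure $\gamma$ on $[0,1]$.

To see this, number the amplitudes from $1$ in decreasing order, padding with zeros. Pass to a subsequence along which $A_k\to\alpha_k$ and $t_k\to\tau_k$ for each $k$, and
$$
\sum A_k^2\delta_{t_k}\to\sum\alpha_k^2\delta_{\tau_k}+\gamma
$$
weakly. By Fatou's lemma, $\gamma\ge0$.

Put $h(t)=\sum_j\xi_je^{itx_j}$. The characteristic function of a finite vector $(Y(x_j))$ is $\prod_kJ_0(A_k|h(t_k)|)$. Since $A_k^2\le1/k$ and $\ln J_0(\xi)=-\xi^2/4+O(\xi^4)$ near zero, it tends to
$$
\prod_kJ_0(\alpha_k|h(\tau_k)|)\,\exp\Big(-\frac14\int|h|^2\,d\gamma\Big).
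$$
This is the characteristic function corresponding to (A.4).

## Appendix B

We prove Theorem 2. After conditioning on the unordered list of coefficients and rescaling, it suffices to treat a sequence of fixed lists with $N\to\infty$, $s=1$ and $m\to0$.

Write the complex conjugates of the entries as $\bar m+d_k$, so that $\sum d_k=0$ and $\sum|d_k|^2=1$. For a uniform permutation $p$,
$$
f(\theta)=\operatorname{Re}\sum_k(\bar m+d_k)e^{i\omega_{p(k)}\theta}.
$$
As in [19], we look through a random window. Take $\theta$ uniform on $[0,2\pi)$ and independent of $p$, and put $X(x)=f(\theta+2x/N)$. Let $\mathcal N(g)$ count the zeros of $g$ in $[0,\pi)$ with multiplicity. Then $\langle\nu\rangle=\langle\mathcal N(X)\rangle$.

**1.** We couple $X$ to a random-phase sum, adapting Hájek's comparison of permutations with independent samples [20]. Fix $\theta$ with $\theta/\pi$ irrational. By Weyl's theorem, the points $w_k=(t_k,e^{i\omega_k\theta})$, with $t_k=1-2k/N$, become equidistributed in $[0,1]\times\mathcal C$.

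Let $W_k=(U_k,e^{i\phi_k})$ be $n$ independent uniform points of that cylinder. Choose $p$ uniformly among the permutations minimizing
$$
\frac1n\sum_k|W_k-w_{p(k)}|^2 .
$$
The minimum is the squared Wasserstein distance between two empirical measures with the same weak limit on a compact space. Its mean therefore tends to zero.

The pairs $(W_k,p(k))$ are exchangeable. Hence $p$ is uniform for each $\theta$, as required, and $\langle|W_0-w_{p(0)}|^2\rangle\to0$. Define
$$
Y(x)=\operatorname{Re}\sum_kd_ke^{i(U_kx+\phi_k)} .
$$
Given $U$, this is a normalized wave. By (3.3), $\langle\mathcal N(Y)\rangle\le\frac23$.

For fixed $j\ge0$, let $D_k=t_{p(k)}^je^{i\omega_{p(k)}\theta}-U_k^je^{i\phi_k}$. Exchangeability and $\sum d_k=0$ give
$$
\Big\langle\Big|\sum_kd_kD_k\Big|^2\Big\rangle=\langle|D_0|^2\rangle-\langle D_0\bar D_1\rangle\le2\langle|D_0|^2\rangle .
$$
The right side is at most $8$ and tends to zero. By Abel summation, the term containing $\bar m$ contributes at most $|m|/|\sin(\theta/2)|$ to $|X^{(j)}(0)|$, for every $j$.

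Summing with weights $2^{-j}$, we find that $\langle\|X-Y\|\mid\theta\rangle\to0$ for almost every $\theta$. Thus $\|X-Y\|\to0$ in probability. By (A.1)–(A.3), with probability tending to one no convex combination of $X$ and $Y$ has a multiple zero in $[0,\pi]$ or a zero at an endpoint. Therefore
$$
\operatorname{Prob}\big(\mathcal N(X)\ne\mathcal N(Y)\big)\to0 . \tag{B.1}
$$

**2.** We next show that exceptional windows contain few zeros. Fix $\lambda>0$. Divide the circle into $N$ windows starting at the points $\theta+2\pi j/N$, with local functions $X_j(x)=X(x+j\pi)$. Call window $j$ *good* if $\|X_j\|\le e^\lambda|X_j(0)|$, and *bad* otherwise.

For a good window, apply Jensen's formula on the disc of radius $er$, together with (A.1). It shows that $X_j$ has at most $\lambda+2er$ zeros in $|z|\le r$. Since $2e\pi<18$, any $\ell$ consecutive windows beginning with a good one contain at most $\lambda+18\ell$ zeros.

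A maximal run of $\ell$ bad windows follows a good window, so it contains at most $\lambda+18(\ell+1)\le(\lambda+36)\ell$ zeros. The last bound also holds when all $N$ windows are bad, since there are at most $N$ roots. The windows are identically distributed, and hence
$$
\langle\mathcal N(X)1_{\rm bad}\rangle\le(\lambda+36)\operatorname{Prob}({\rm bad}).
$$

A bad window has $\|X\|>e^{\lambda/2}$ or $|X(0)|<e^{-\lambda/2}$. Step 1, (A.1) and (A.2) give $\limsup\operatorname{Prob}({\rm bad})\le Ce^{-\lambda/3}$. Finally,
$$
\langle\mathcal N(X)\rangle\le\langle\mathcal N(Y)\rangle+(\lambda+18)\operatorname{Prob}\big(\mathcal N(X)\ne\mathcal N(Y)\big)+(\lambda+36)\operatorname{Prob}({\rm bad}).
$$
Letting $N\to\infty$ and then $\lambda\to\infty$ proves (3.4). Sharpness follows as in Theorem 1, because the root count in (2.7) holds for all phases.

**3.** For an i.i.d. sequence with a nondegenerate law,
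$$
s^2\ge\frac12\sum_{2j+1<n}|a_{2j}-a_{2j+1}|^2\to\infty
$$
almost surely. For each fixed $r\le n$, one of the first $r$ coefficients is within $s/\sqrt r$ of $m$. Thus $|m|\le\max_{k<r}|a_k|+s/\sqrt r$. It follows that $\limsup|m|/s\le r^{-1/2}$ for every $r$, which verifies the hypothesis. ∎

## Appendix C

We prove Theorems 4 and 5. Given the moduli, $f(2x/N)$ is a multiple of a normalized wave. Each ensemble therefore defines a probability measure on $\mathcal K$. Passing to a weakly convergent subsequence and using step 3 of Appendix A, we see that every local limit is a mixture of the zero processes of elements of $\mathcal K$.

**1.** Suppose that $\langle\nu\rangle\to1$. As $\Phi(t)\le1$, we have $\Phi(t)\to1$ in probability. By the portmanteau theorem, the limiting mixing measure is concentrated on limits of normalized waves satisfying $\Phi(t)\ge1-\delta^2$ with $\delta\to0$. Consider one such sequence of waves.

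Let $H=\{k:t_k>1-\delta\}$. Write $Y=\operatorname{Re}Z+G$, where
$$
Z(x)=\sum_{k\in H}A_ke^{i(t_kx+\phi_k)},\qquad G(x)=\sum_{k\notin H}A_k\cos(t_kx+\phi_k).
$$
Coordinatewise, $0\le t\le(1-\delta)\mathbf 1+\delta1_H$. Properties (i)–(iii) give
$$
1-\delta^2\le\Phi(t)\le1-\delta+\delta\operatorname{Prob}\big(|G(0)|\le|Z(0)|\big),
$$
that is,
$$
\operatorname{Prob}\big(|G(0)|>|Z(0)|\big)\le\delta . \tag{C.1}
$$

We also have $\langle|Z(x)-Z(0)e^{ix}|^2\rangle\le\delta^2x^2$. After taking a subsequence, the limit of $Y$ is therefore
$$
\operatorname{Re}(Z_*e^{ix})+G_*(x).
$$
Here $Z_*$ is rotation invariant, and $G_*$ is independent of it and has the form (A.4).

By (C.1), $|G_*(0)|\le|Z_*|$ almost surely. Independence implies that the essential supremum of $|G_*(0)|$ is at most the essential infimum of $|Z_*|$. The former is infinite if $\Gamma\ne0$, and equals $\sum\alpha_k$ otherwise. Thus $\Gamma=0$ and $\sum\alpha_k\le|Z_*|$ almost surely.

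Moreover $Z_*\ne0$ almost surely, since otherwise the limit would vanish identically with positive probability, contrary to (A.2). Dividing by $|Z_*|$ gives (4.3).

**2.** Write (4.3) as $\cos(x+\phi_0)+g(x)$, with $|g|\le1$ on the real line. At $x=j\pi-\phi_0$ it either has the sign $(-1)^j$ or vanishes. If it vanished, this point would be an extremum of both terms, and hence a multiple zero. That has probability zero.

So each cell contains at least one zero. These zeros already account for the density $1/\pi$, which is the largest possible. By stationarity there are almost surely no others.

For the converse, take $A_0=1$ and $r=\lfloor\sqrt N\rfloor$, with $N$ large. Assign $\alpha_1,\dots,\alpha_r$ to distinct indices $k\ge1$ whose frequencies are within $O(r/N)$ of $\tau_1,\dots,\tau_r$, and let the other moduli vanish. The same alternation of signs gives $\nu=1$ almost surely. The functions converge locally uniformly to (4.3), and their zero sets converge in law by step 3 of Appendix A. Random parameters are handled by conditioning. This proves Theorem 4. ∎

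**3.** For Theorem 5, let $Y$ have a law in $\mathcal K$, written as in (A.4). Suppose first that $\gamma$ is not purely atomic. Then $(\Gamma(0),\Gamma'(0),\Gamma''(0))$ has nonsingular covariance, since a nonzero polynomial of degree at most two cannot vanish $\gamma$-almost everywhere. Put
$$
Q_1=Y(0),\qquad Q_2=\frac{Y(\delta)-Y(-\delta)}{2\delta},\qquad Q_3=\frac{Y(\delta)-2Y(0)+Y(-\delta)}{\delta^2}.
$$

The vector $Q$ is the sum of two independent vectors. One is Gaussian, with a covariance that has a nonsingular limit as $\delta\to0$. The other remains tight. Hence $Q$ has a density bounded below on $[-3,3]^3$ by a positive constant, uniformly for small $\delta$.

The box
$$
-\delta^2/2<Q_1<0,\qquad|Q_2|<\delta/2,\qquad2<Q_3<3
$$
has volume $\delta^3/2$. On it,
$$
Y(\pm\delta)=Q_1\pm\delta Q_2+\delta^2Q_3/2>0>Y(0),
$$
so there are two zeros in $[-\delta,\delta]$. This gives (a).

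**4.** If $\gamma$ is purely atomic, possibly zero, then $Y(x)=\operatorname{Re}\sum_jv_je^{i\beta_jx}$. The frequencies $\beta_j\in[0,1]$ are fixed, and the $v_j$ are independent and rotation invariant, with $\sum\langle|v_j|^2\rangle\le1$. Consequently
$$
\big\langle\|Y(\cdot+y)-Y\|\big\rangle\le2\Big(\sum_j\langle|v_j|^2\rangle\,|e^{i\beta_jy}-1|^2\Big)^{1/2}.
$$
By Dirichlet's approximation theorem, the right side tends to zero along a sequence $y\to\infty$. The argument leading to (B.1) then gives (b).

**5.** The sine-kernel process of any positive density is mixing, and hence ergodic [21]. If it is a mixture of stationary processes, almost every component must equal it.

Its two-point function vanishes quadratically, so two points fall in $[-\delta,\delta]$ with probability $O(\delta^4)$. This excludes (a). Its counts in two distant intervals of length $\pi$ are nonconstant and asymptotically independent, which excludes (b). This proves Theorem 5. ∎
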